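# When Can a No-Regret Seller Learn Prices from a Strategic Buyer?

Claude

*Autonomous unpublished manuscript*

## Abstract

We study a seller who posts prices from a finite set, for $T$ rounds, to a strategic buyer with random values and discount factor $\gamma$. Let $H=1/(1-\gamma)$. Amin, Rostamizadeh and Syed asked when ordinary bandit algorithms have low *strategic regret* in this game. We answer this question for UCB, for EXP3, and for the class of all algorithms with a standard regret guarantee. UCB has linear strategic regret for every $\gamma>0$. EXP3 with its usual tuning has sublinear strategic regret exactly when $H=o(\sqrt T)$, and its best tuning gives $\Theta(\sqrt{HT})$. Among all algorithms with standard regret at most $R$, where $\sqrt T\lesssim R\lesssim H$, the optimal strategic regret for smooth distributions with a revenue gap is $\Theta(\min\{T,H\log(H/R)\})$. Thus standard regret $O(\sqrt T)$ is compatible with sublinear strategic regret exactly when $H=o(T/\log T)$.

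## 1 Introduction

A publisher on an ad exchange often sells a long stream of impressions to a single advertiser. His reserve price then acts as a posted price, and a natural way to choose it is to run a bandit algorithm. Such algorithms are simple, and some of them earn nearly as much as the best fixed price in hindsight however the advertiser behaves. We call the shortfall from that benchmark *standard regret*.

Amin, Rostamizadeh and Syed [2] pointed out a weakness of this guarantee. A buyer can *feign* a low value by accepting only the lowest price, and the lowest price then really is the best one in hindsight. They proposed *strategic regret*, which compares the revenue from a surplus-maximizing buyer with the best fixed-price revenue from a truthful one. They gave special-purpose algorithms with sublinear strategic regret when the buyer's horizon $H$ is short, and proved that regret $\Omega(H)$ is unavoidable. They left open when existing algorithms such as UCB and EXP3, possibly modified, do well against a strategic buyer.

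The question matters because a seller cannot be sure that his buyer fits the model, and so would like to keep the standard guarantee. The feigning example does not settle it. Feigning has an immediate cost and a delayed benefit, so it need not be optimal for a buyer who discounts.

Consider a seller with standard regret $R$ and a buyer with $H\gg R$. If she feigns, he must give in within about $R$ rounds, which for her is a short wait. She can apparently do this at any time, so one might expect him never to collect a high price. This is correct for EXP3, but we show that it is false in general. A seller whose standard regret so far is *negative* can hold out for longer, and he can make the buyer supply that negative regret. A small threat extracts small payments, these finance a larger threat, and after about $H\log(H/R)$ rounds he can outlast her. No algorithm is faster.

**Summary of results:** In Section 4 we show that for every $\gamma>0$ there is a smooth value distribution on which UCB sells at the optimal price only $O(1)$ times. In Section 5 we show that EXP3 with learning rate $\eta$ resists manipulation exactly when $\eta H\to0$, and that its best worst-case strategic regret is $\Theta(\sqrt{HT})$. In Section 6 we construct an algorithm with standard regret $R$ against every buyer and strategic regret $O(\sqrt T+H\log(2+H/R))$. In Section 7 we prove a matching lower bound for all algorithms when $H\gtrsim R$. We also show that if the standard guarantee is required on every time interval, then strategic regret is linear as soon as $H\gtrsim R$.

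## 2 Related work

Most work following [2] designs algorithms specifically for strategic buyers. For a fixed value, the regret was improved by Mohri and Muñoz Medina [11] and by Drutsa [7], and Zuo [15] obtains $\Theta(H)$ using menus. For random values, Haghtalab et al. [8] obtain $\tilde O(\sqrt T+H)$ under regularity assumptions, by delaying the feedback of an elimination algorithm. These bounds concern buyers who follow the model, and do not address standard regret against arbitrary buyers.

The closest work on UCB is that of Mohri and Muñoz Medina [12], who enlarge its confidence bonus to allow for lies. Their logarithmic bound is for an "$\epsilon$-strategic" buyer, who settles for approximately optimal surplus. Our buyer optimizes exactly, as in [2]. Jun et al. [10] show that an attacker can hijack UCB with few corruptions. The issue here is whether doing so is optimal for an impatient buyer.

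Huang, Liu and Wang [9] and Abernethy et al. [1] use differential privacy to make a learner insensitive to single bids, so that impatient bidders are nearly truthful. Our upper bound for EXP3 follows this principle, but applies to the unmodified algorithm and comes with matching lower bounds.

Without discounting, an opponent can secure her Stackelberg payoff against any no-regret learner [6], and low adversarial regret conflicts with earning revenue from strategic arms [5]. Section 7 uses a discounted form of the mimicking argument in [2, 6]. The algorithm of Section 6 is reminiscent of "starting small" in long-term relationships [13], and of saving an exploration budget in conservative bandits [14]. To our knowledge, the tradeoff between the two kinds of regret under discounting had not been determined.

## 3 Preliminaries and Model

We use the stochastic value setting of [2]. The prices form a set $\mathcal P=\{p_{(1)}<\dots<p_{(m)}\}\subset(0,1)$ with $m\ge2$. In round $t$ the buyer draws a value $v_t$ independently from a distribution $\mathcal D$ on $[0,1]$ that only she knows. The seller posts $p_t\in\mathcal P$ and observes her decision $a_t\in\{0,1\}$. Write
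$$F(p)=\Pr[v\ge p],\qquad u(p)=E[(v-p)^+],\qquad p^*\in\arg\max_{p\in\mathcal P}pF(p).$$

The seller announces his algorithm $\mathcal A$, and the buyer maximizes $E[\sum_t\gamma^{t-1}a_t(v_t-p_t)]$, where $0<\gamma<1$. We assume $H=1/(1-\gamma)\le T$, so that $H$ is within a constant factor of the horizon $T_\gamma=\sum_{t\le T}\gamma^{t-1}$ of [2]. The strategic regret is
$$\mathrm{Regret}(\mathcal A,\mathcal D,T)=Tp^*F(p^*)-E\Big[\sum_{t=1}^Ta_tp_t\Big].$$
All our bounds hold for every surplus-maximizing strategy.

To define standard regret, describe an arbitrary buyer by response maps $b_t:\mathcal P\to\{0,1\}$. She chooses $b_t$ knowing the past and $v_t$, before $p_t$ is drawn, and then $a_t=b_t(p_t)$. We say $\mathcal A$ has *standard regret at most $R$* if, for every buyer strategy and every $p\in\mathcal P$,
$$E\Big[\sum_{t=1}^T\big(p\,b_t(p)-a_tp_t\big)\Big]\le R.$$
It has *interval regret at most $R$* if the same holds for the sum over every interval of rounds.

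We call $\mathcal D$ *$K$-Lipschitz* if it has a density bounded by $K$, which forces $K\ge1$. Let $\mathfrak D(K,\Delta)$ be the set of $K$-Lipschitz distributions with $p^*F(p^*)-pF(p)\ge\Delta$ for all other $p\in\mathcal P$, where $0<\Delta\le1$. These distributions satisfy the assumptions of the upper bound in [2, Theorem 2]. Finally, `Feign` denotes the strategy that accepts $p_{(1)}$ and rejects every other price.

## 4 Pricing with UCB

Two prices $\ell<h$ suffice to defeat UCB.

> **`UCB` algorithm:** Choose constants $c>0$ and $L_\ell,L_h\ge0$. Offer each price once, in a fixed order. In each later round $t$, a price $p$ that has been offered $n$ times and accepted $k$ times has index $pk/n+\sqrt{c\ln t/n}+L_p/n$. Offer the price with the larger index, breaking ties in a fixed order.

The choice $c=2$, $L_p=0$ is the usual one [3]. The term $L_p/n$ is an allowance for lies of the kind used in [12].

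Under `Feign` the price sequence is deterministic. Let $n_t$ be the number of times it contains $h$ in rounds $1,\dots,t$. For any other play by the buyer, let $n_t+d_t$ be the corresponding number, and let $k_t$ count how many of these offers she accepted. Set $k_t=0$ for $t\le0$.

**Lemma 1.** *There is an integer $t_0\geq 1$, depending only on $\ell,h,c,L_\ell,L_h$, such that every play satisfies $d_t\ge k_{t-t_0}/2$ for all $t$.*

In other words, purchases at the high price displace offers of the low price within a bounded time, however late in the game they occur. The proof is in Appendix A. Discounting cannot make such a prompt penalty negligible.

**Theorem 1.** *If $\mathcal D$ is supported on $[h,h+\epsilon]$ with $\epsilon\le\gamma^{t_0}(h-\ell)/4$, then*
$$\mathrm{Regret}(\mathtt{UCB},\mathcal D,T)\ge(h-\ell)(T-2t_0).$$

*Proof.* We may assume $T>2t_0$. Let $x_t$ be the probability that the optimal buyer accepts $h$ in round $t$. An offer of $\ell$ is worth at most $u(\ell)\ge h-\ell$ to her in expectation, and exactly that under `Feign`. A purchase at $h$ is worth at most $\epsilon$. Comparing her surplus with that of `Feign`,
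$$0\le\epsilon\sum_{t\le T}\gamma^{t-1}x_t-u(\ell)\,E\Big[\sum_{t\le T}\gamma^{t-1}(d_t-d_{t-1})\Big].$$
By summation by parts and Lemma 1, the expectation is at least $\frac12\gamma^{t_0}\sum_{t\le T-t_0}\gamma^{t-1}x_t$. Since $\epsilon\le\gamma^{t_0}u(\ell)/4$, it follows that
$$\sum_{t\le T-t_0}\gamma^{t-1}x_t\le\sum_{t>T-t_0}\gamma^{t-1}x_t\le t_0\gamma^{T-t_0}.$$
Hence $\sum_{t\le T}x_t\le2t_0$. The revenue is at most $\ell T+2t_0(h-\ell)$, while the benchmark is $hT$. ∎

So for every $\gamma>0$ some uniform distribution gives linear regret, and a single uniform distribution does so for all $\gamma\ge2^{-1/t_0}$. For fixed $\gamma$, the `Phased` algorithm of [2] has sublinear regret on these same distributions.

## 5 Pricing with EXP3

EXP3 [4] reacts to each decision only slightly, and this protects it up to a point.

> **`EXP3` algorithm:** Choose a rate $0<\eta\le1/(2m)$ and set $w_i=1$ for $i=1,\dots,m$. In each round let $q_i=w_i/\sum_jw_j$, and offer $p_{(i)}$ with probability $\pi_i=(1-m\eta)q_i+\eta$. If it is accepted, multiply $w_i$ by $\exp(\eta p_{(i)}/\pi_i)$.

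Its standard regret is at most
$$R_\eta=\frac{\ln m}{\eta}+2m\eta T.$$
We recall the argument in Appendix B, which also contains the other proofs for this section.

One decision moves the price distribution by $O(\eta)$, and the buyer cares about the next $H$ rounds. The next lemma shows that importance weighting does not amplify this effect.

**Lemma 2.** *If $20\eta H\le1$, then a surplus-maximizing buyer responds truthfully to $p_{(i)}$ whenever $|v_t-p_{(i)}|>8\eta H(1-q_i)$.*

**Theorem 2.** *For every $K$-Lipschitz $\mathcal D$,*
$$\mathrm{Regret}(\mathtt{EXP3},\mathcal D,T)\le R_\eta+20K\eta HT.$$
*If $\mathcal D\in\mathfrak D(K,\Delta)$ and $32K\eta H\le\Delta$, then the regret is at most $2R_\eta$. Neither bound requires $H\le T$.*

The buyer really does shade her threshold by an amount of order $\eta H$, which gives matching lower bounds. We have not optimized the constants.

**Theorem 3.** *Let $\mathcal P=\{\frac14,\frac12\}$, $\gamma\ge\frac12$ and $\eta\le\frac14$. Put $K_0=16000$ and $\lambda=\min\{1,\eta H\}/K_0$.*

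*(a) If $\mathcal D$ is supported on $[\frac12,\frac12+\lambda]$, then $\mathrm{Regret}(\mathtt{EXP3},\mathcal D,T)\ge T/16$.*

*(b) For some $K_0$-Lipschitz $\mathcal D$, the regret is $\Omega(\sqrt{HT})$, with an absolute constant.*

Suppose $\eta\to0$ and $\eta T\to\infty$. Theorems 2 and 3(a) show that EXP3 has sublinear strategic regret for every Lipschitz distribution if and only if $\eta H\to0$. For the usual tuning $\eta\asymp T^{-1/2}$ this condition is $H=o(\sqrt T)$.

Slowing down to $\eta\asymp(HT)^{-1/2}$ gives strategic regret $O(\sqrt{HT})$, and by Theorem 3(b) no tuning does better. However, the standard guarantee then also weakens to $O(\sqrt{HT})$.

## 6 Pricing with Both Guarantees

We now show that the standard guarantee need not be weakened. In this section and the next, constants may depend on $\mathcal P$, $K$ and $\Delta$.

**Theorem 4.** *There is a constant $C$ such that for all $R\ge C\sqrt T$ and $H\le T$, some algorithm $\mathcal A$ has standard regret at most $R$ and satisfies*
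$$\mathrm{Regret}(\mathcal A,\mathcal D,T)=O\big(\sqrt T+H\log(2+H/R)\big)$$
*for every $\mathcal D\in\mathfrak D(K,\Delta)$ and every buyer with horizon at most $H$.*

Let $\eta(x)=\Delta/(32Kx)$. By Theorem 2, this rate is safe against buyers with horizon at most $x$. The seller would like to run EXP3 at rate $\eta(H)$, but that risks standard regret of order $H$. He therefore first earns negative regret of that order against every price. Define
$$\theta=\min\Big\{p_{(m)}-p_{(1)},\frac{p_{(1)}}2\Big\},\quad \delta=\frac\Delta2\min\Big\{p_{(m)}-p_{(1)},\frac\Delta{2K}\Big\},\quad \kappa=\frac{\delta\theta}{128},\quad\rho=\frac1{\sqrt T}.$$

> **`Toll` algorithm:** Choose an integer $y_0$, and let $y_t=y_{t-1}+\kappa\min\{y_{t-1}/H,1\}$. Call round $t$ a *toll* if $\lfloor y_t\rfloor>\lfloor y_{t-1}\rfloor$, and label the tolls alternately *high* and *low*. Let $J=\lceil H\ln(32/\theta)\rceil$, and let $\tau$ be the first $t$ with $\theta y_t/2\ge J+R_{\eta(H)}$.
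>
> 1. *Collect* (rounds $1,\dots,\tau$). In a high toll, offer $p_{(m)}$. In any other round, offer $p_{(1)}$ with probability $1-\rho$, and otherwise *audit* by offering a uniformly random higher price. The buyer *defaults* if she rejects a high toll, rejects $p_{(1)}$ in a low toll, or accepts an audit.
> 2. *Wait.* Offer $p_{(1)}$ for $J$ rounds.
> 3. *Learn.* Run a fresh EXP3 at rate $\eta(H)$.
>
> If the buyer defaults in round $t$, abandon these stages. Offer $p_{(m)}$ for $\lceil\theta y_t/2\rceil$ rounds, and then run a fresh EXP3 at rate $\eta(y_0)$.

A high toll earns more than the price $p_{(1)}$ could have earned. A low toll earns more than every higher price, because the audits certify that the buyer would have rejected those. The accumulated gain always covers the punishment that the seller is currently threatening.

For the next two lemmas, let $C_0=\max\{m,200/(\delta\theta)\}$ and assume
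$$C_0\sqrt T\le y_0\le H,\qquad \bar\tau:=\tau+J+\lceil\theta y_\tau/2\rceil\le T.\tag{1}$$

**Lemma 3.** *`Toll` has standard regret $O(y_0)$.*

**Lemma 4.** *If $\mathcal D\in\mathfrak D(K,\Delta)$, a surplus-maximizing buyer with horizon in $[y_0,H]$ almost surely never defaults.*

The buyer knows that paying the tolls will eventually cost her the low price. She pays anyway, because the tolls grow more slowly than she discounts, while the punishment is immediate. The proofs of both lemmas and of Theorem 4 are in Appendix C.

## 7 Lower Bound

We now show that the long opening stage of `Toll` is unavoidable, and so is its reliance on gains saved from earlier rounds. Let $g=p_{(2)}-p_{(1)}$.

**Theorem 5.** *Let $R\ge1$ and $R'=R/(gp_{(1)})$. Suppose that $H\ge16R'$ and that $\mathcal D$ is supported on $[p_{(m)},1]$.*

*(a) If $\mathcal A$ has standard regret at most $R$, then $\mathrm{Regret}(\mathcal A,\mathcal D,T)\ge\frac g8\min\{T,H\ln(H/R')\}$.*

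*(b) If $\mathcal A$ has interval regret at most $R$, then $\mathrm{Regret}(\mathcal A,\mathcal D,T)\ge\frac78gT$.*

*Proof.* Let $x_t=\Pr[p_t\ne p_{(1)}]$ under the optimal buyer. The benchmark is $p_{(m)}$ per round, and no round can earn more. So the regret is at least $g\sum_t(1-x_t)$.

(a) Against `Feign`, every offer other than $p_{(1)}$ adds $p_{(1)}$ to the standard regret. The expected number of such offers is therefore at most $R/p_{(1)}$, and `Feign` earns at least $u(p_{(1)})T_\gamma-R/p_{(1)}$. The optimal buyer earns at most $u(p_{(1)})T_\gamma-g\sum_t\gamma^{t-1}x_t$. Hence
$$\sum_{t\le T}\gamma^{t-1}x_t\le R'.$$
Let $n=\min\{T,\lceil\frac H4\ln(H/R')\rceil\}$, and note that $n\ge H/2$. Since $H\ge2$ we have $\gamma\ge e^{-2/H}$, so $\gamma^{n-1}\ge\sqrt{R'/H}$. Thus
$$\sum_{t\le n}x_t\le\sqrt{R'H}\le H/4\le n/2,$$
and the regret is at least $gn/2$.

(b) Compare the optimal buyer with one who switches from the optimal strategy to `Feign` in round $s$. The guarantee on the interval $[s,T]$ gives, as above, $X_s:=\sum_{t\ge s}\gamma^{t-s}x_t\le R'$. Therefore
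$$\sum_{t\le T}x_t=X_1+(1-\gamma)\sum_{s=2}^TX_s\le R'(1+T/H)\le T/8.\qquad∎$$

Part (a) uses the standard guarantee only against a truthful buyer with constant value $p_{(1)}$, whereas Theorem 4 provides it against every adaptive buyer. Applying part (a) to the uniform distribution on $[p_{(m)},1]$ and combining it with Theorem 4 gives the tradeoff.

**Corollary 1.** *Fix $K\ge1/(1-p_{(m)})$ and $0<\Delta\le p_{(m)}-p_{(m-1)}$. There is a constant $C$ such that whenever $C\sqrt T\le R\le H/C$,*
$$\inf_{\mathcal A}\ \sup_{\mathcal D\in\mathfrak D(K,\Delta)}\mathrm{Regret}(\mathcal A,\mathcal D,T)=\Theta\big(\min\{T,\ H\log(H/R)\}\big),$$
*where the infimum is over algorithms with standard regret at most $R$. Moreover, if $C\sqrt T\le R\le T^a$ for a fixed $a<1$, then this minimax regret is $o(T)$ if and only if $H=o(T/\log T)$.*

## 8 Conclusion

A standard regret guarantee does not by itself make a seller easy to manipulate. UCB fails against a buyer with constant horizon, and conventionally tuned EXP3 fails at horizon $\sqrt T$. Yet an algorithm with standard regret $O(\sqrt T)$ can withstand every horizon $o(T/\log T)$, and no such algorithm can go further.

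`Toll` needs to know $K$, $\Delta$ and an upper bound on the horizon. It also sometimes asks the buyer to pay more than her current value, which the model permits. We do not know whether the optimal tradeoff can be attained without these features, or what the optimal rate is without a revenue gap.

## A Lower Bound on the Regret of `UCB`

### A.1 Play against `Feign`

Write $\alpha_t(n)$ and $\beta_t(n)$ for the bonuses $\sqrt{c\ln t/n}+L_p/n$ of $\ell$ and $h$ respectively. Each is decreasing in $n$, and becomes increasing when multiplied by $n$. Hence
$$\beta_t(x)-\beta_t(x+j)\le\beta_t(x)\frac{j}{x+j},\tag{2}$$
and likewise for $\alpha_t$.

Under `Feign`, the index of $h$ in round $t$ is $\beta_t(n_{t-1})$, and that of $\ell$ is $\ell+\alpha_t(t-1-n_{t-1})$. After the first two rounds, $h$ is offered only when its bonus is at least $\ell$, so $n_t=O(\log t)$. The index of $\ell$ therefore tends to $\ell$. Also $n_t\to\infty$, since otherwise the index of $h$ would diverge.

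We claim that there is $t_0\ge3$ such that for all $t\ge t_0$, writing $x=n_t-1$ and $y=t-n_t$:

(i) $\beta_t(x)\ge\ell+\alpha_t(y)$;

(ii) $\beta_t(x)+\alpha_t(y/2)<h$ and $n_t+1\le y/2$;

(iii) $h$ is not offered in both rounds $t$ and $t+1$.

For (i), let $s\le t$ be the last round in which $h$ was offered. Then $\beta_s(x)\ge\ell+\alpha_s(s-n_t)$. For large $t$ the round $s$ is also large, so $x\le s-n_t$. Replacing $\ln s$ by $\ln t$ therefore raises the left side at least as much as the right. Finally, $\alpha_t(s-n_t)\ge\alpha_t(y)$.

For (ii), let $s\le t$ be the last round in which $\ell$ was offered. Then $s\ge t-n_t$ and $\beta_s(n_t)\le\ell+o(1)$. So
$$\beta_t(x)\le\frac{n_t}{n_t-1}\sqrt{\frac{\ln t}{\ln s}}\;\beta_s(n_t)\le\ell+o(1).$$
Both claims follow, since $n_t=O(\log t)$ and $\alpha_t(y/2)\to0$.

For (iii), suppose $\ell$ is offered in round $s-1$ and $h$ in round $s$. Between rounds $s-1$ and $s+1$, the passage of time and the extra offer of $\ell$ change the indices by $O(1/s)$. The extra offer of $h$ lowers its index by at least $\ell/(2n_s)=\Omega(1/\log s)$. So for large $s$, the price $\ell$ is offered in round $s+1$.

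### A.2 Proof of Lemma 1

First, $d_t\ge0$ for all $t$. Indeed, if $d_{t-1}=0$ then the given play and `Feign` have the same offer counts. The given play has a weakly larger index for $h$ and a weakly smaller one for $\ell$. So it is offered $h$ in round $t$ whenever `Feign` is.

Next we show that $d_t\ge k_t/2$ if the given play is offered $\ell$ in round $t\ge t_0$. Put $j=d_t+1$. Before round $t$ the play has seen $x+j$ offers of $h$ and $y-j$ offers of $\ell$, so
$$\frac{hk_t}{x+j}+\beta_t(x+j)\le\ell+\alpha_t(y-j).$$
If $j\le y/2$, then $x+j\le y$. Applying (i), then (2), then (ii),
$$\frac{hk_t}{x+j}\le\beta_t(x)-\beta_t(x+j)+\alpha_t(y-j)-\alpha_t(y)\le\big(\beta_t(x)+\alpha_t(y/2)\big)\frac j{x+j}<\frac{hj}{x+j}.$$
Thus $k_t\le d_t$. If instead $j>y/2$, then $d_t\ge n_t$ by (ii), and $k_t\le n_t+d_t\le2d_t$.

The lemma is trivial for $t\le t_0$. For $t>t_0$, let $s$ be the last round in $[t_0,t]$ in which the given play is offered $\ell$. In rounds $s+1,\dots,t$ it sees only $h$, while by (iii) `Feign` sees $\ell$ at least $\lfloor(t-s)/2\rfloor$ times. Hence
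$$d_t\ge k_s/2+\lfloor(t-s)/2\rfloor\ge k_{t-1}/2\ge k_{t-t_0}/2.$$
If there is no such $s$, the same count over rounds $t_0,\dots,t$ gives $d_t\ge(t-t_0)/2\ge k_{t-t_0}/2$. ∎

## B Bounds on the Regret of `EXP3`

We first recall the standard regret bound from [4]. Let $\hat r_i=a_tp_t\mathbf 1\{p_t=p_{(i)}\}/\pi_i$. This is an unbiased estimate of $p_{(i)}b_t(p_{(i)})$, and $\eta\hat r_i\le1$. In one round, $\ln\sum_iw_i$ grows by at most $\sum_iq_i(\eta\hat r_i+\eta^2\hat r_i^2)$, whose expectation is at most $(\eta E[a_tp_t]+m\eta^2)/(1-m\eta)$. Its total growth is at least $\ln w_j-\ln m$ for each final weight $w_j$. Rearranging gives the bound $R_\eta$.

The buyer faces a Markov decision problem with state $q$. Let $\Phi_i(q)$ be the state after she accepts $p_{(i)}$. Her optimal surplus from round $t$ on, discounted to round $t$, satisfies $V_{T+1}=0$ and
$$V_t(q)=\sum_i\pi_iA_i(q),\qquad A_i(q)=E\max\big\{v-p_{(i)}+\gamma V_{t+1}(\Phi_i(q)),\ \gamma V_{t+1}(q)\big\}.\tag{3}$$
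Every price has positive probability. So an optimal response map almost surely attains the maximum in (3) for every $i$.

### B.1 Proof of Lemma 2

Let $x=\eta p_{(i)}/\pi_i\le1$ and $y=q_i(e^x-1)$. Then
$$\Phi_i(q)=q+s\,(\mathbf e_i-q),\qquad s=y/(1+y),$$
where $\mathbf e_i$ is the $i$th unit vector. Since $\pi_i\ge q_i/2$, we have $s\le2xq_i\le4\eta$. Therefore
$$\|\Phi_i(q)-q\|_1\le8\eta(1-q_i).\tag{4}$$
Also $q_i|dx/dq_i|\le x$, so $dy/dq_i$ is a difference of two numbers in $[0,3x]$. Hence $|ds/dq_i|\le3\eta/\pi_i$.

We show by backward induction that $V_t$ is $H$-Lipschitz in $\|\cdot\|_1$. Move $q$ with velocity $z$, where $\sum_iz_i=0$ and $\|z\|_1=1$. Then $\Phi_i(q)$ has velocity $(1-s)z+(ds/dq_i)z_i(\mathbf e_i-q)$, whose norm is at most $1+6\eta|z_i|/\pi_i$. The changes in the $A_i$ therefore change $V_t$ at rate at most
$$\sum_i\pi_i\,\gamma H\,(1+6\eta|z_i|/\pi_i)=\gamma H(1+6\eta).$$
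By (4), each $A_i(q)-\gamma V_{t+1}(q)$ lies in $[0,1+8\eta H]$. Since $\sum_iz_i=0$, the changes in the $\pi_i$ contribute at most $\frac12(1+8\eta H)$. The total rate is at most $\frac12+10\eta H+\gamma H\le1+\gamma H=H$, which completes the induction.

By (4), accepting $p_{(i)}$ changes the continuation value by at most $8\eta H(1-q_i)$. The lemma now follows from (3). ∎

### B.2 Proof of Theorem 2

If $20\eta H>1$, the first bound is trivial and the hypothesis of the second fails. Otherwise let $\omega=8K\eta H$, and let $r_{t,i}$ be the expectation of $p_{(i)}b_t(p_{(i)})$ given the history before round $t$. By Lemma 2,
$$|r_{t,i}-p_{(i)}F(p_{(i)})|\le\omega(1-q_{t,i}).$$
Write $*$ for the index of $p^*$, and let $Q=\sum_tE[1-q_{t,*}]$. The standard regret bound says that
$$\sum_tE\Big[\sum_i\pi_{t,i}(r_{t,*}-r_{t,i})\Big]\le R_\eta.\tag{5}$$
So the strategic regret is at most $R_\eta+\omega Q$. As $Q\le T$, the first bound follows.

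If $\mathcal D\in\mathfrak D(K,\Delta)$ and $4\omega\le\Delta$, then $r_{t,*}-r_{t,i}\ge\Delta/2$ for $i\ne*$. Since $\pi_{t,i}\ge q_{t,i}/2$, inequality (5) gives $\Delta Q/4\le R_\eta$. Hence $\omega Q\le R_\eta$. ∎

### B.3 Proof of Theorem 3

With two prices we take $Z=\ln(w_1/w_2)$ as the state, starting from $Z_1=0$. The low price has probability $\pi(Z)=\eta+(1-2\eta)/(1+e^{-Z})$. Accepting the low or the high price moves the state to, respectively,
$$Z+\frac{\eta}{4\pi(Z)}\qquad\text{or}\qquad Z-\frac{\eta}{2(1-\pi(Z))}.$$
Every step has length at most $\frac12$. Since $\pi'\le\min\{\pi,1-\pi\}$, the derivative of either map is at least one minus the step length, so both maps are increasing. On $[-2,2]$ we have $\pi,1-\pi\ge\frac1{10}$ and $\pi'\ge\frac1{20}$, and steps have length at most $5\eta$.

**Lemma 5.** *A surplus-maximizing buyer accepts $\frac14$ when $v_t>\frac14$, and rejects $\frac12$ when $v_t<\frac12$. If also $F(\frac12)\ge\frac12$, $t\le\lceil T/2\rceil$ and $|Z_t|\le\frac12$, then she rejects $\frac12$ when $v_t\le\frac12+\lambda$.*

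*Proof.* Let $G=u(\frac14)-u(\frac12)\ge0$. If $V_{t+1}$ is nondecreasing, then (3) shows that $A_1$ and $A_2$ are nondecreasing and that $A_1-A_2\ge G$. For $Y<Z$ we then have
$$V_t(Z)-V_t(Y)\ge G\big(\pi(Z)-\pi(Y)\big)+\min_{i}\big(A_i(Z)-A_i(Y)\big).\tag{6}$$
By induction every $V_t$ is nondecreasing, which proves the first claim.

Let $\sigma_t(r)\ge0$ be the infimum of the difference quotients of $V_t$ on $[-r,r]$. For $t\le T$ and $r\le2$, inequality (6) gives
$$\sigma_t(r)\ge G/20+\gamma(1-5\eta)^+\,\sigma_{t+1}(r+5\eta).$$
Let $n=\lceil\min\{H,1/\eta\}/12\rceil$. If $t\le\lceil T/2\rceil$ then $t+n\le T$, because $2\le H\le T$. For $j<n$ we have $5\eta j\le1$ and $(\gamma(1-5\eta))^j\ge1-j(1/H+5\eta)\ge\frac12$. Iterating $n$ times gives $\sigma_{t+1}(1)\ge Gn/40$.

If $F(\frac12)\ge\frac12$ then $G\ge\frac18$. Accepting $\frac12$ when $|Z_t|\le\frac12$ lowers the state by at least $\eta/2$ and keeps it in $[-1,1]$. The loss in continuation value is therefore at least
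$$\gamma\cdot\frac\eta2\cdot\frac{n}{320}\ge\frac{\min\{\eta H,1\}}{15360}>\lambda.\qquad∎$$

*Proof of part (a).* In the first $\lceil T/2\rceil$ rounds, Lemma 5 shows that the state cannot decrease from a point of $[0,\frac12]$. Steps have length at most $\frac12$, so $Z_t\ge0$ throughout these rounds. Each of them offers the low price with probability at least $\frac12$, and each such offer loses at least $\frac14$. No round earns more than the benchmark, so the regret is at least $T/16$. ∎

*Proof of part (b).* If $\eta H\ge1$, apply part (a) to the uniform distribution on $[\frac12,\frac12+1/K_0]$. So assume $\eta H<1$, and let $c_1$ be a small absolute constant, fixed below.

First suppose $\eta\le(HT)^{-1/2}$ or $\eta\ge c_1\sqrt{H/T}$. Take $\mathcal D$ uniform on $[\frac14,\frac12]$. By Lemma 5 the high price is always rejected, and each offer of it loses $\frac14$. It has probability at least $\eta$ in every round. It has probability at least $\frac1{10}$ until the state exceeds $2$, which takes at least $2/(5\eta)$ rounds. The regret is therefore $\Omega(\eta T+\min\{T,1/\eta\})=\Omega(\sqrt{HT})$.

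For the remaining $\eta$, take $\mathcal D$ uniform on $[\frac14+\frac\lambda2,\frac34+\frac\lambda2]$. Then $F(\frac12)=\frac12+\lambda$ and $F(\frac12+\lambda)=\frac12-\lambda$. Each low offer loses $\lambda/2$ against the benchmark. By Lemma 5, a high offer earns no more than the benchmark in expectation.

For $t\le\lceil T/2\rceil$ and $|Z_t|\le\frac12$, Lemma 5 also shows that the state has drift at least
$$\frac\eta4-\frac\eta2\Big(\frac12-\lambda\Big)=\frac{\eta\lambda}2.$$
Let $f(Z)=\max\{-Z,0\}^3$ and $x=\max\{-Z_t,0\}$. By Taylor's theorem, the expected increase of $f$ in such a round is at most
$$-\tfrac32\eta\lambda x^2+3(x+5\eta)(5\eta)^2\le1400\,\eta^3/\lambda=O(\eta^2/H),$$
where the inequality follows by maximizing over $x$. If $Z_t>\frac12$, then $f$ remains zero for that step.

Stop the process when $Z_t<-\frac12$, at which point $f>\frac18$. This happens by round $\lceil T/2\rceil$ with probability $O(\eta^2T/H)=O(c_1^2)$, which is at most $\frac12$ for small $c_1$. Since $\pi(-\frac12)\ge\frac13$, the expected number of low offers is at least $T/12$. The regret is thus at least $\lambda T/24=\Omega(\eta HT)=\Omega(\sqrt{HT})$. ∎

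## C Upper Bound on the Regret of `Toll`

For $x\ge C_0\sqrt T$ we have $\eta(x)\le1/(2m)$ and $R_{\eta(x)}=O(x)$. Under (1) we also have $\rho\le\frac12$, $y_\tau\ge H$, and $y_t\le(1+\kappa/H)y_{t-1}$.

### C.1 Proof of Lemma 3

Fix a buyer strategy and a comparison price $p$. Call a toll *useful* if it is high and $p=p_{(1)}$, or if it is low and $p>p_{(1)}$. Consider a round $t$ of the Collect stage, and condition on the past and on $b_t$. Let $\nu_t$ be the conditional probability of a default in this round, and let $\xi_t$ be the conditional expectation of $p\,b_t(p)-a_tp_t$. We claim that
$$\xi_t\le\rho+\frac m\rho\nu_t-\theta\,\mathbf 1\{t\text{ is a useful toll}\}.\tag{7}$$

In a high toll, $\xi_t\le p-p_{(m)}(1-\nu_t)$, which gives (7). In any other round,
$$\xi_t\le p\,b_t(p)-(1-\rho)p_{(1)}b_t(p_{(1)}).$$
For $p=p_{(1)}$ this is at most $\rho$. For $p>p_{(1)}$, the first term is at most $m/\rho$ times the probability of an accepted audit. The second term is nonpositive. In a low toll it is at most $-(1-\rho)p_{(1)}\le-\theta$ plus the probability that $p_{(1)}$ is offered and rejected. These two ways of defaulting are disjoint, so (7) follows.

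Let $S$ be the last round of the Collect stage, which is a stopping time. At most one default occurs, so $E[\sum_{t\le S}\nu_t]\le1$. There are $\lfloor y_S\rfloor-y_0$ tolls up to round $S$, of which at least $(y_S-y_0-2)/2$ are useful. By (7), the expected standard regret up to round $S$ is at most
$$(m+1)\sqrt T-\tfrac\theta2E[y_S-y_0-2].$$

After a default, the remaining expected standard regret is at most $\theta y_S/2+1+R_{\eta(y_0)}$. Without a default, it is at most $J+R_{\eta(H)}\le\theta y_S/2$. The terms in $y_S$ cancel, and the total is at most
$$(m+1)\sqrt T+\tfrac\theta2(y_0+2)+1+R_{\eta(y_0)}=O(y_0).\qquad∎$$

### C.2 Proof of Lemma 4

Let the buyer have horizon $H'\in[y_0,H]$ and discount factor $\gamma=1-1/H'\ge\frac12$. Since $F(p_{(1)})\ge p^*F(p^*)\ge\Delta$ and $F$ is $K$-Lipschitz,
$$G:=u(p_{(1)})-u(p_{(m)})=\int_{p_{(1)}}^{p_{(m)}}F(p)\,dp\ge\delta.$$

Consider a round $t\le\tau$ with no earlier default, after she has seen $v_t$ and $p_t$. We discount all payoffs to round $t$. Put
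$$Y=\min\{y_t,H'\}\ge y_0,\qquad U=u(p_{(1)})\sum_{j=1}^{T-t}\gamma^j.$$

*Defaulting.* No future round is worth more than $u(p_{(1)})$ to her in expectation. Each of the $M=\lceil\theta y_t/2\rceil$ punishment rounds is worth at least $G$ less, and by (1) they all take place by round $T$. Moreover,
$$\sum_{j=1}^M\gamma^j\ge\gamma H'(1-e^{-M/H'})\ge\tfrac14\min\{M,H'\}\ge\theta Y/8.$$
So defaulting earns at most $1+U-G\theta Y/8$.

*Complying.* Suppose instead that she never defaults and is otherwise truthful. She earns at least $-1$ in round $t$. Relative to $U$, she then has three sources of loss.

1. Audits outside the tolls cost at most $\rho H'\le\sqrt T$ in total.

2. Each toll costs at most $2$. At most $1+y_{t+j}-y_t$ tolls occur in the next $j$ rounds. The increments of $y$ grow by a factor of at most $1+\kappa/H$ per round, and $\gamma(1+\kappa/H)\le1-1/(2H')$. By summation by parts, the discounted number of future tolls is at most $1+2H'(y_{t+1}-y_t)\le1+2\kappa Y$.

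3. Each round of the Learn stage costs at most $G$, for a total of at most $G\gamma^{J}\gamma^{\tau-t}H'$. Here $\gamma^J\le\theta/32$. Also $\gamma^{\tau-t}H'\le\gamma^{\tau-t}y_\tau\le y_t$, so $\gamma^{\tau-t}H'\le Y$. This loss is therefore at most $G\theta Y/32$.

Complying thus beats defaulting by at least
$$\frac{G\theta Y}8-(4+\sqrt T)-4\kappa Y-\frac{G\theta Y}{32}.$$
By the choice of $C_0$ and $\kappa$, each of the three subtracted terms is at most $G\theta Y/32$. The difference is strictly positive, so a strategy that defaults with positive probability is not optimal. ∎

### C.3 Proof of Theorem 4

Choose a constant $C_1$ such that the bound of Lemma 3 is at most $C_1y_0$, and $R_{\eta(x)}\le C_1x$ for all $x\ge C_0\sqrt T$. Let $y_0=\lfloor R/C_1\rfloor$, and take $C$ large enough that $y_0\ge C_0\sqrt T$.

If $H<y_0$, run EXP3 at rate $\eta(x)$ with $x=\max\{H,C_0\sqrt T\}$. Its standard regret is at most $C_1x\le R$. By Theorem 2 its strategic regret is $O(H+\sqrt T)$.

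Now let $H\ge y_0$. The sequence $y_t$ grows by a factor $1+\kappa/H$ per round until it reaches $H$. It then grows by $\kappa$ per round until it reaches $y_\tau=O(H)$. Hence
$$\bar\tau=O\big(H\log(2+H/R)\big).$$
If $\bar\tau>T$, the claimed strategic regret bound is trivial, and EXP3 at rate $\eta(y_0)$ suffices.

Otherwise (1) holds, and we run `Toll`. Its standard regret is at most $R$ by Lemma 3. On every path it starts a fresh copy of EXP3 after at most $\bar\tau$ rounds, and an optimal buyer plays optimally against that copy. If her horizon is at least $y_0$, then by Lemma 4 the copy has rate $\eta(H)$. If her horizon is less than $y_0$, then both possible rates are safe. In either case the second bound of Theorem 2 applies, and the strategic regret is at most
$$\bar\tau+2C_1H=O\big(H\log(2+H/R)\big).\qquad∎$$
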